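# What a variable metric can and cannot save in Goldstein descent for semialgebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Yousefpour's nonsmooth BFGS method projects the origin onto the Goldstein $\varepsilon$-subdifferential in a variable metric and then takes a step satisfying generalized Wolfe conditions. We ask how many line searches the best possible metrics would save when the subdifferential is used exactly. We consider $L$-Lipschitz semialgebraic functions in fixed dimension $n\ge2$, with a fixed, sufficiently large bound on their description complexity and a level set of diameter at most $R$. The goal is a point with an $\varepsilon$-subgradient of norm at most $\delta$, where $\varepsilon/R$ and $\delta/L$ are small. Steepest descent needs $\Theta(L/\delta+R/\varepsilon)$ line searches in the worst case, whereas the standard bound is the product of these two terms. No choice of matrices removes the first term. Suitable matrices reduce the total to $O((L/\delta)\log^n(R/\varepsilon))$, whichever Wolfe steps the line search returns. These matrices are constructed from full knowledge of the function, and we do not claim that the BFGS update finds them.

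**Keywords** Lipschitz functions · Goldstein subdifferential · Wolfe conditions · Variable metric methods · Semialgebraic functions

**Mathematics Subject Classification** 49J52 · 90C26 · 14P10

## 1 Introduction

Many descent methods for a locally Lipschitz function $f$ collect subgradients from a ball of radius $\varepsilon$ and move against their shortest convex combination. The idea is due to Goldstein [1]. It is implemented by sampling in [2] and by a deterministic inner loop in [3]. Quasi-Newton matrices are used for nonsmooth problems in [4–6]. Yousefpour [7] combines the two ideas: the shortest combination is measured in a positive definite matrix $H$, the step satisfies generalized Wolfe conditions, and $H$ receives a BFGS update. The direction and the line search of [7] are defined for every $H$. One can therefore ask how much any rule for choosing $H$ could gain over $H=I$.

Call a point $(\varepsilon,\delta)$-stationary if it has an $\varepsilon$-subgradient of norm at most $\delta$. For a Lipschitz constant $L$ and a level set of diameter $R$, the analyses in [8, 9] allow $O(LR/(\varepsilon\delta))$ descent steps to reach such a point. Lower bounds on oracle calls for general Lipschitz functions are given in [10]. Local rates for Goldstein-type methods are proved in [11–13] under growth conditions at a minimizer. For semialgebraic functions, rates for subgradient descent are obtained in [14]. A semialgebraic family of unrestricted description complexity on which BFGS has arbitrarily slow linear convergence is constructed in [15]. The closest earlier bound valid for all search directions is that of Jarre [16], who counts the segments of a monotone polygonal path for one smooth function. We know of no earlier estimate for the best choice of metrics.

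In this paper, the question is answered up to logarithmic factors for semialgebraic functions of fixed dimension $n$ and bounded description complexity, using the exact $\varepsilon$-subdifferential. Steepest descent takes $O(L/\delta+R/\varepsilon)$ line searches, with no convexity, growth or genericity assumption. For $n\ge2$ and small tolerances, both terms are attained, and the term $L/\delta$ is forced on every sequence of matrices. On the other hand, there are always matrices for which $O((L/\delta)\log^n(2R/\varepsilon))$ line searches suffice. We count line searches, not subgradient evaluations, and the constants in the upper bounds are not explicit.

The proofs select a worst point on each level of $f$ and study the resulting curve. This device comes from Kurdyka [17] and D'Acunto and Kurdyka [18]. Measuring sets of nearly critical values goes back to Yomdin [19]. We add an estimate for Goldstein subgradients along such a curve, followed by a dichotomy. Where the curve moves slowly, its tangent forces a long Wolfe step. Where it moves quickly, one dimension can be discarded.

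Section 2 collects the preliminaries. Section 3 describes the available directions and proves the estimate along curves. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed ball. The orthogonal projection onto a subspace $V$ is $\pi_V$. The Lebesgue measure of $T\subset\mathbb R$ is $|T|$. Single points count as intervals. The line search constants $0<c_1<c_2<1$ are fixed.

### 2.2 Nonsmooth analysis

Let $\partial f$ be the Clarke subdifferential of a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$. The Goldstein subdifferential is the compact convex set
$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{y\in B(x,\varepsilon)}\partial f(y).$$
We put
$$f^\circ(x,g)=\max_{v\in\partial f(x)}\langle v,g\rangle,\qquad f^\circ_\varepsilon(x,g)=\max_{v\in\partial_\varepsilon f(x)}\langle v,g\rangle,\qquad m_\varepsilon(x)=\min_{v\in\partial_\varepsilon f(x)}\|v\|.$$
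Thus $x$ is $(\varepsilon,\delta)$-stationary when $m_\varepsilon(x)\le\delta$. The map $\partial_\varepsilon f$ is locally bounded and has closed graph, so $m_\varepsilon$ is lower semicontinuous.

### 2.3 Semialgebraic functions

A set has *complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The coefficients are unrestricted. The complexity of a map is that of its graph. Sections 3 and 4 use the following assumption.

**Assumption A** The function $f$ is locally Lipschitz and has complexity at most $D$. The level set $M=\{x:f(x)\le f(x_0)\}$ has diameter at most $R$, and $f$ is $L$-Lipschitz on $M+B(0,2R)$. Moreover, $0<\varepsilon\le R$ and $0<\delta\le L$.

In particular, $f(M)$ is an interval of length at most $LR$. *Bounded complexity* means complexity bounded in terms of $n$ and $D$. The letter $C$ denotes constants depending only on $n,D,c_1,c_2$. We use the following standard facts [20, 21].

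- A set defined by a fixed first-order formula from real parameters and sets of bounded complexity has bounded complexity. This applies to derivatives and to $\partial_\varepsilon f$.
- A set-valued map of bounded complexity with nonempty values has a selection of bounded complexity.
- A subset of $\mathbb R$ of bounded complexity is a union of at most $C$ intervals. For a real function of bounded complexity on such a set, removing at most $C$ points leaves at most $C$ open intervals on which it is monotone and twice continuously differentiable.

Applied to each coordinate of a map $u$ of bounded complexity on $T\subset\mathbb R$, the last fact gives
$$\int_T\|u'(t)\|\,dt\le C\sup_T\|u\|.\tag{1}$$

We also use the chain rule of [22, Theorem 5.8]. If $f$ is locally Lipschitz and semialgebraic and $y$ is an absolutely continuous curve, then for almost every $t$,
$$(f\circ y)'(t)=\langle v,y'(t)\rangle\quad\text{for all }v\in\partial f(y(t)).\tag{2}$$

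## 3 Line search and descent directions

### 3.1 Generalized Wolfe conditions

For a symmetric positive definite $H$, let $w_H$ minimize $\langle v,Hv\rangle$ over $\partial_\varepsilon f(x)$. The search direction is $g_H=-Hw_H$, and [7, Proposition 2.1] states that
$$f_\varepsilon^\circ(x,g_H)=-\langle w_H,Hw_H\rangle.$$
With the whole subdifferential, the conditions of [7, Definition 3.3] therefore take the following form.

**Definition 3.1** A vector $s$ with $f_\varepsilon^\circ(x,s)<0$ is a *Wolfe step* at $x$ if
$$f(x+s)-f(x)\le c_1f_\varepsilon^\circ(x,s),\tag{3}$$
$$f^\circ(x+s,s)\ge c_2f_\varepsilon^\circ(x,s).\tag{4}$$

In each iteration the method chooses $H$. The line search then returns any Wolfe step that is a positive multiple of $g_H$.

**Proposition 3.1** *Let $x\in M$, and let $d$ be a unit vector with $\sigma=-f_\varepsilon^\circ(x,d)>0$.*

*(i) There is an $H$ of condition number at most $4L^2/\sigma^2$ such that $g_H=\sigma d$.*

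*(ii) Wolfe steps along $d$ exist, and each has length greater than $\varepsilon$.*

*Proof* (i) Choose $w\in\partial_\varepsilon f(x)$ with $\langle w,d\rangle=-\sigma$, and put
$$H=I-\frac{ww^T}{\|w\|^2}+dd^T.$$
Its extreme eigenvalues are $1\pm\sqrt{1-\sigma^2/\|w\|^2}$. Hence it is positive definite and satisfies the stated bound. Since $Hw=-\sigma d$, every $v\in\partial_\varepsilon f(x)$ satisfies $\langle v,Hw\rangle\ge\sigma^2=\langle w,Hw\rangle$. This is the optimality condition for $w=w_H$.

(ii) The function $r\mapsto f(x+rd)+c_2\sigma r$ decreases near $0$ and tends to infinity. Any minimizer on $[0,\infty)$ gives a step satisfying (3) and (4). If $s=rd$ with $0<r\le\varepsilon$, then $\partial f(x+s)\subset\partial_\varepsilon f(x)$. Thus $f^\circ(x+s,s)\le f_\varepsilon^\circ(x,s)$, and (4) fails. □

Choosing a matrix is therefore the same as choosing a direction $d$ with $f_\varepsilon^\circ(x,d)<0$.

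### 3.2 Goldstein subgradients along a curve

The next lemma extends (2) to Goldstein subgradients. The total error does not depend on the length or speed of the curve.

**Lemma 3.1** *Let $T\subset\mathbb R$, let $z:T\to M$ have bounded complexity, and let $0<\rho\le R$. Outside a finite set, define*
$$e_{z,\rho}(t)=\max_{v\in\partial_\rho f(z(t))}\big|\langle v,z'(t)\rangle-(f\circ z)'(t)\big|.$$
*Then $\int_Te_{z,\rho}(t)\,dt\le CL\rho$.*

*Proof* The expression being maximized is convex in $v$. Its maximum is therefore attained at some $v(t)\in\partial f(y(t))$ with $\|y(t)-z(t)\|\le\rho$. Select $y$ and $v$ with bounded complexity. Applying (2) on the intervals where $y$ is smooth, we obtain, almost everywhere,
$$\langle v,z'\rangle-(f\circ z)'=\langle v,(z-y)'\rangle+(f\circ y-f\circ z)'.$$
Here $\|v\|\le L$, $\|z-y\|\le\rho$ and $|f\circ y-f\circ z|\le L\rho$. The result follows by applying (1) to $z-y$ and to $f\circ y-f\circ z$. □

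## 4 Steepest descent and variable metrics

### 4.1 The steepest descent method

We first bound the length of any sequence with Goldstein's decrease property.

**Theorem 4.1** *Let Assumption A hold and let $0<\gamma\le1$. Suppose that $x_0,\dots,x_N$ satisfy*
$$f(x_{k+1})\le f(x_k)-\gamma\varepsilon\max\{m_\varepsilon(x_k),\delta\},\qquad 0\le k<N.\tag{5}$$
*Then*
$$N\le\frac C\gamma\Big(\frac L\delta+\frac R\varepsilon\Big).$$

*Proof* For $t\in T=f(M)$, let
$$\mu(t)=\min\{m_\varepsilon(x):f(x)=t\},\qquad\nu(t)=\max\{\mu(t),\delta\}.$$
The minimum is attained, by compactness and lower semicontinuity. Select a minimizer $z(t)$ with bounded complexity. Since $(f\circ z)'=1$, using the shortest element of $\partial_\varepsilon f(z(t))$ gives
$$1\le e_{z,\varepsilon}(t)+\mu(t)\|z'(t)\|.$$
Divide by $\nu(t)$ and integrate. Lemma 3.1 and (1), applied to $z-x_0$, yield
$$\int_T\frac{dt}{\nu(t)}\le C\Big(\frac{L\varepsilon}\delta+R\Big).\tag{6}$$

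Put $t_k=f(x_k)$, so that $t_k-t_{k+1}\ge\gamma\varepsilon\nu(t_k)$. Partition $T$ into at most $C$ intervals on which $\nu$ is monotone. At most $C$ steps pass from one interval to another. Within one interval, at most $\log_2(L/\delta)$ steps satisfy $\nu(t_{k+1})>2\nu(t_k)$, because $\delta\le\nu\le L$.

For each remaining step, $\nu\le2\nu(t_k)$ on $[t_{k+1},t_k]$. This interval then contributes at least $\gamma\varepsilon/2$ to the integral in (6). Adding the three counts proves the theorem. □

**Corollary 4.1** *Under Assumption A, suppose that all matrices have condition number at most $K$. Then every run with Wolfe steps reaches an $(\varepsilon,\delta)$-stationary point within $C\sqrt K\,(L/\delta+R/\varepsilon)$ line searches.*

*Proof* For $w\ne0$ we have $\langle w,Hw\rangle/\|Hw\|\ge\|w\|/\sqrt K$. By (3) and Proposition 3.1(ii), inequality (5) holds with $\gamma=c_1/\sqrt K$ whenever $m_\varepsilon(x_k)>\delta$. □

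*Remark 4.1* The exact subdifferential is not needed here. Let $w$ be computed from a finite subset of $\partial_\varepsilon f(x)$, as in [3, 7]. Suppose that $\|w\|>\delta$, and that a step $-\alpha Hw$ of length at least $\varepsilon$ lowers $f$ by at least $c_1\alpha\langle w,Hw\rangle$. Since $\|w\|\ge m_\varepsilon(x)$, inequality (5) holds with the same $\gamma$.

In [7] the tolerances are reduced geometrically. If both are reduced by the same factor, we obtain a rate for the function values. Kong and Lewis [12, Theorem 3.2 and its proof] obtain the same rate per step for a related method, assuming linear growth of their Goldstein modulus. For semialgebraic functions, no growth condition is needed.

**Corollary 4.2** *Let Assumption A hold, and fix $q\in(0,1)$ and $\gamma\in(0,1]$. Let an infinite sequence $\{x_k\}$ be generated in stages $j=0,1,\dots$. Suppose that the steps of stage $j$ satisfy (5) with tolerances $q^j\varepsilon$ and $q^j\delta$, and that the stage ends at a $(q^j\varepsilon,q^j\delta)$-stationary point. Then $f(x_k)-f^*=O(1/k)$, where $f^*=\lim f(x_k)$.*

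*Proof* For $0<\lambda\le1$, let $T_\lambda$ be the set of values of $f$ at the $(\lambda\varepsilon,\lambda\delta)$-stationary points of $M$. These sets increase with $\lambda$. Applying (6) with these tolerances gives $|T_\lambda|\le C\lambda(L\varepsilon+R\delta)$.

The function $\ell(t)=\inf(\{\lambda:t\in T_\lambda\}\cup\{1\})$ is semialgebraic, so it is monotone on some interval $(f^*,f^*+b)$. The value $t_j$ at the end of stage $j$ satisfies $t_j>f^*$, $t_j\to f^*$ and $\ell(t_j)\le q^j$. Since $\ell\ge0$, it must be nondecreasing on that interval. Thus $(f^*,t_j]\subset T_{2q^j}$ for large $j$, and $t_j-f^*=O(q^j)$.

By Theorem 4.1, an iterate $x_k$ of stage $j+1$ has $k=O(q^{-j})$. It also satisfies $f(x_k)\le t_j$, which proves the claim. □

### 4.2 Choosing the metric

We now construct directions that avoid the term $R/\varepsilon$. After dividing $f$ and $\delta$ by $L$, we may assume that $L=1$. For a subspace $V$, define
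$$m^V(x)=\min\{\|\pi_Vv\|:v\in\partial_\varepsilon f(x)\}.$$
Put
$$\kappa=\frac{\delta}{8(2^n-1)},\qquad\delta_k=8(2^k-1)\kappa.$$
Then $\delta_0=0$, $\delta_k=2\delta_{k-1}+8\kappa$ and $\delta_n=\delta$.

Fix a subspace $V$ of dimension $k\ge1$ and a translate $P$ of $V$. Let
$$X=\{x\in M\cap P:m^V(x)>\delta_k\}.$$

**Definition 4.1** Let $\tau>0$. A point $x\in X$ is *$\tau$-good* if at least one of the following holds.

(a) There is a unit vector $d\in V$ with $f_\varepsilon^\circ(x,d)\le-\kappa$ such that every Wolfe step along $d$ lowers $f$ by at least $\kappa\tau$.

(b) There is a unit vector $u\in V$ such that $f(y)\le f(x)-\tau$ for every $y\in X$ satisfying
$$m^{V\cap u^\perp}(y)\le\delta_{k-1},\qquad c_1\kappa\|y-x\|\le f(x)-f(y).\tag{7}$$

Alternative (a) gains $\kappa\tau$ with one line search. Alternative (b) gains the larger amount $\tau$ by solving a problem of smaller dimension.

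Every $x\in X$ is $c_1\varepsilon$-good. Indeed, let $w$ be the shortest element of $\pi_V\partial_\varepsilon f(x)$ and let $d=-w/\|w\|$. Then $f_\varepsilon^\circ(x,d)=-m^V(x)\le-\kappa$, and (a) follows from (3) and Proposition 3.1(ii). For larger $\tau$, the exceptional points occupy few levels.

**Lemma 4.1** *Let $\tau\ge c_1\varepsilon$, and let $E_\tau$ be the set of values of $f$ at the points of $X$ that are not $\tau$-good. Then $E_\tau$ is a union of at most $C$ intervals, and $|E_\tau|\le C\tau$.*

*Proof* Definition 4.1 is a fixed first-order condition, in which $V$, $P$ and the tolerances are real parameters. Hence $E_\tau$ has bounded complexity, which proves the first assertion. Since $|E_\tau|\le R$, we may assume that $\tau\le c_1R/2$.

For $t\in E_\tau$, select with bounded complexity a point $z(t)\in X$ that is not $\tau$-good and satisfies $f(z(t))=t$. Then $z'(t)\in V$. Up to finitely many points, $E_\tau$ is the union of
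$$S=\{t:\|z'(t)\|\le1/(2\kappa)\},\qquad F=\{t:\|z'(t)\|>1/(2\kappa)\}.$$

*The set $S$.* Put
$$\theta=\frac{1-c_2}4,\qquad h=\frac{2\kappa\tau}{c_1},\qquad\rho=\max\{\varepsilon,h\}.$$
Then $\rho\le2\tau/c_1\le R$. By Lemma 3.1 and Markov's inequality, the set $S'=\{t\in S:e_{z,\rho}(t)\le\theta\}$ satisfies $|S\setminus S'|\le C\tau$.

Up to finitely many points, $S'$ consists of at most $C$ open intervals on which $z$ is twice continuously differentiable. Let $S''$ be the set of $t$ for which $[t-h,t]$ lies in one of these intervals. Then $|S'\setminus S''|\le Ch\le C\tau$. Fubini's theorem and (1), applied to $z'$, give
$$\int_{S''}\int_{t-h}^t\|z''(r)\|\,dr\,dt\le h\int_{S'}\|z''\|\le\frac{Ch}\kappa\le C\tau.$$
Consequently, every $t\in S$ outside a set of measure $C\tau$ satisfies
$$e_{z,\rho}(t-r)\le\theta,\qquad\|z'(t-r)-z'(t)\|\le\theta\qquad(0\le r\le h).\tag{8}$$

Suppose that such a $t$ exists, and put $x=z(t)$ and $g=-z'(t)$. Taking $r=0$ in (8) shows that $\sigma=-f_\varepsilon^\circ(x,g)$ lies in $[1-\theta,1+\theta]$. For $0\le r\le h$, the second inequality in (8) gives
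$$\|x+rg-z(t-r)\|\le\theta r\le\rho.$$
Every $v\in\partial f(x+rg)$ therefore belongs to $\partial_\rho f(z(t-r))$, and
$$\langle v,g\rangle\le-\langle v,z'(t-r)\rangle+\theta\le-1+2\theta<-c_2(1+\theta)\le-c_2\sigma.$$
Thus (4) fails for every step $rg$ with $0<r\le h$. By (3), every Wolfe step along $g$ lowers $f$ by at least $c_1h(1-\theta)\ge\kappa\tau$. Moreover, $\sigma/\|g\|\ge2\kappa(1-\theta)\ge\kappa$. Hence $z(t)$ satisfies (a), contrary to its choice. We conclude that $|S|\le C\tau$.

*The set $F$.* For $t\in F$, let $u(t)=z'(t)/\|z'(t)\|$. Alternative (b) fails for this vector. We can therefore select $y(t)\in X$, with bounded complexity, such that
$$m^{V\cap u(t)^\perp}(y(t))\le\delta_{k-1},\qquad c_1\kappa\|y(t)-z(t)\|\le t-f(y(t))<\tau.$$
By (1) and Lemma 3.1,
$$\int_F\|y'-z'\|\le\frac{C\tau}\kappa,\qquad\int_F|(f\circ y)'-1|\le C\tau,\qquad\int_Fe_{y,\varepsilon}\le C\tau.$$
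By Markov's inequality, every $t\in F$ outside a set of measure $C\tau$ satisfies
$$\|y'-z'\|\le\frac1{4\kappa},\qquad|\langle v,y'\rangle|\le2\quad\text{for all }v\in\partial_\varepsilon f(y(t)).$$

Suppose that such a $t$ exists. Choose $v\in\partial_\varepsilon f(y(t))$ with
$$\pi_Vv=\beta u+v_\perp,\qquad v_\perp\in V\cap u^\perp,\qquad\|v_\perp\|\le\delta_{k-1}.$$
Since $y'\in V$ and $v_\perp\perp z'$, we have
$$\langle v,y'\rangle=\beta\langle u,y'\rangle+\langle v_\perp,y'-z'\rangle.$$
Also $\langle u,y'\rangle\ge\|z'\|-\|y'-z'\|\ge1/(4\kappa)$. It follows that $|\beta|\le8\kappa+\delta_{k-1}$, and hence
$$m^V(y(t))\le8\kappa+2\delta_{k-1}=\delta_k.$$
This contradicts $y(t)\in X$. Thus $|F|\le C\tau$, and the proof is complete. □

Let $\tau_j=2^jc_1\varepsilon$, and let $J$ be the least index with $\tau_J\ge R$. Then $J+1\le C\log(2R/\varepsilon)$. The following conceptual algorithm chooses the matrices.

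**Algorithm 1** Descent in a subspace $V$ of dimension $k$, from $x\in M$, with $P=x+V$

**Step 1** (Stopping condition) If $m^V(x)\le\delta_k$, return $x$.

**Step 2** (Scale) Let $j\le J$ be the largest index for which $x$ is $\tau_j$-good.

**Step 3** (Line search) If (a) holds for $\tau_j$, choose $H$ for its direction $d$ by Proposition 3.1. Replace $x$ by $x+s$, where $s$ is the Wolfe step returned by the line search, and go to Step 1.

**Step 4** (Reduction) Otherwise, take $u$ from (b). Replace $x$ by the output of Algorithm 1 for $V\cap u^\perp$ and $x$, and go to Step 1.

**Theorem 4.2** *Let Assumption A hold. Whichever Wolfe steps the line search returns, Algorithm 1 with $V=\mathbb R^n$ reaches an $(\varepsilon,\delta)$-stationary point within*
$$C\,\frac L\delta\,\log^n\frac{2R}\varepsilon$$
*line searches. Its matrices have condition number at most $C(L/\delta)^2$.*

*Proof* We keep the normalization $L=1$. Every direction used, at any depth of the recursion, satisfies $f_\varepsilon^\circ(x,d)\le-\kappa$. Proposition 3.1(i) gives the bound on the condition numbers. By (3) and the triangle inequality, any iterate $x$ and any later iterate $y$ satisfy
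$$c_1\kappa\|y-x\|\le f(x)-f(y).$$

We show by induction that a call in dimension $k$ terminates within $A_k$ line searches, where
$$A_0=0,\qquad A_k=C(J+1)(\kappa^{-1}+A_{k-1}).\tag{9}$$
For $k=0$, the call stops at once. Let $k\ge1$. By induction and the preceding inequality, the output $y$ of Step 4 lies in $M\cap P$ and satisfies (7). Either $y\notin X$, in which case the call ends, or $f(y)\le f(x)-\tau_j$.

Fix $j$, and consider the passes of this call in which Step 2 selects $j$. If $j<J$, their starting values lie in $E_{\tau_{j+1}}$. If $j=J$, they lie in the interval $f(M)$, whose length is at most $\tau_J$. In both cases they lie in a fixed union of at most $C$ intervals of total length at most $C\tau_j$.

Each such pass through Step 3 lowers $f$ by at least $\kappa\tau_j$, so there are at most $C/\kappa$ of them. Each such pass through Step 4, except possibly the last, lowers $f$ by at least $\tau_j$, so there are at most $C$ of them. Summing over $j$ proves (9).

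It follows that $A_n\le C(J+1)^n/\kappa$. The output satisfies $m_\varepsilon(x)\le\delta_n=\delta$. □

*Remark 4.2* Some logarithmic dependence on $\varepsilon$ is unavoidable. For $f(x)=|x|$ on $\mathbb R$, the line search may return the point $-\frac{1-c_1}{1+c_1}x$ whenever $|x|>\varepsilon$, whatever the matrix.

## 5 Worst-case examples

In the first example, two tilted pieces make every descent direction almost horizontal. The curvature condition then sends the iterates from wall to wall.

**Proposition 5.1** *Let $n\ge2$, $\varepsilon\le R/6$ and $\delta\le L/80$. There are $f$ and $x_0$ satisfying Assumption A, with $D$ depending only on $n$, for which every sequence of Wolfe steps needs more than $L/(128\delta)$ steps to reach an $(\varepsilon,\delta)$-stationary point.*

*Proof* Let $a=8\delta/L\le1/10$. For $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$, put
$$\phi(\xi,\eta)=\max\big\{\eta,\ -\eta-2,\ \min\{\|\xi\|-1,\ a\|\xi\|-\eta\}\big\}.$$
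We first use the radius $1/2$ and start from a point with $\|\xi\|=1$ and $\eta=0$. The function is $2$-Lipschitz. Its level set is $\{\|\xi\|\le1,\ -2\le\eta\le0\}$, which has diameter less than $3$. Let
$$Z=\{(\xi,\eta):-1/8\le\eta\le0,\ 1+\eta\le\|\xi\|\le1\}.$$

Take $x=(\xi,\eta)\in Z$ and put $e=\xi/\|\xi\|$. The ball $B(x,1/2)$ contains $(3e/4,\eta)$ and $(11e/8,\eta)$. The gradients at these points are $(0,1)$ and $(ae,-1)$, respectively. Every subgradient in the ball is a convex combination of vectors
$$(0,1),\qquad(e',0),\qquad(ae',-1),$$
where $\|e'\|=1$ and $\langle e',e\rangle\ge2/3$. Each of these has inner product at least $a$ with $(3e,a)$. Hence $m_{1/2}(x)>a/4$.

Let $s=(s_1,s_2)$ be a Wolfe step at $x$, and write $x+s=(\xi^+,\eta^+)$. The two gradients above give $a\langle e,s_1\rangle<s_2<0$. Since $x+s$ lies in the level set, $\|s_1\|\le2$. Thus $-2a<s_2<0$.

Suppose that $\eta^+\ge-1/8$ and $\|\xi^+\|<1+\eta^+$. Then $\phi$ equals its last coordinate near $x+s$, so
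$$\phi^\circ(x+s,s)=s_2\le\phi^\circ_{1/2}(x,s).$$
This contradicts (4). Hence $x+s\in Z$ whenever $\eta^+\ge-1/8$. By induction, $x_k\in Z$ for all $k\le1/(16a)=L/(128\delta)$.

Finally, take $f(x)=L\varepsilon\,\phi(x/(2\varepsilon))$. This scaling preserves Wolfe steps and turns the radius into $\varepsilon$. The function is $L$-Lipschitz, its level set has diameter at most $6\varepsilon$, and the iterates above have $m_\varepsilon>La/8=\delta$. □

The second example shows that steepest descent can also incur the term $R/\varepsilon$.

**Proposition 5.2** *Let $n\ge2$, $\beta=\sqrt{1-c_1}$, $\varepsilon\le R/24$ and $\delta\le\beta L/3$. There are a convex $f$ and a point $x_0$ satisfying Assumption A, with $D$ depending only on $n$, with the following property. For $H=I$, the first $\lfloor\beta R/(48\varepsilon)\rfloor$ exact line searches give Wolfe steps and do not reach an $(\varepsilon,\delta)$-stationary point.*

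*Proof* For $(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, put
$$\phi=|\xi|+\max\Big\{\beta|\eta|,\ \beta+\frac2\beta(|\eta|-1)\Big\}+\|\zeta\|.$$
Use the radius $1/2$ and start from $(A,1,0)$, where $A=R/(12\varepsilon)\ge2$. The Lipschitz constant is at most $3/\beta$, and the level set has diameter at most $6A$.

At $(\xi,\pm1,0)$ with $\xi\ge1$, the shortest Goldstein subgradient is $(1,\pm\beta,0)$. If $\xi-2/\beta\ge1$, the successive slopes along its negative are $-1-\beta^2$, $-1+\beta^2$ and $1$. The exact line search therefore ends at $(\xi-2/\beta,\mp1,0)$, where (4) holds. The decrease is $2/\beta$, and (3) holds because $c_1(1+\beta^2)\le1$.

Hence $m_{1/2}(x_k)>1$ for $k\le\beta(A-1)/2$, and in particular for $k\le\beta A/4$. The function $f(x)=\frac23\beta L\varepsilon\,\phi(x/(2\varepsilon))$ has the required properties. □

We can now compare the two methods. Let $N_I$ be the worst-case number of line searches with $H=I$, over all instances satisfying Assumption A and all Wolfe steps. Define $N_*$ in the same way, but with the best rule for choosing the matrices on each instance.

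**Corollary 5.1** *Let $n\ge2$, and let $D$ be sufficiently large in terms of $n$. If $\varepsilon\le R/24$ and $\delta\le L\sqrt{1-c_1}/80$, then*
$$\frac1C\Big(\frac L\delta+\frac R\varepsilon\Big)\le N_I\le C\Big(\frac L\delta+\frac R\varepsilon\Big),\qquad\frac{L}{128\delta}\le N_*\le C\,\frac L\delta\log^n\frac{2R}\varepsilon.$$

*Proof* Combine Corollary 4.1, Theorem 4.2 and Propositions 5.1 and 5.2. □

Proposition 5.1 uses both the exact subdifferential and condition (4). When $\varepsilon$ is small relative to $\delta$, a bound of order $1/\delta$ holds without either. We show this on the nonsmooth Rosenbrock function used in [5]. The mechanism is the loss along a curved constraint that is familiar from the Maratos effect [23].

**Proposition 5.3** *Let $0<a\le1$ and $0\le\varepsilon\le a/8$. On $\mathbb R^2$, let $f=\max\{f_+,f_-\}$, where*
$$f_\pm(\xi,\eta)=a(1-\xi)^2\pm(\eta-\xi^2).$$
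*Let $x_0=(\xi_0,\eta_0)$ satisfy $\xi_0\le0$ and $f(x_0)\le4a$. Suppose that*
$$f(x_{k+1})-f(x_k)\le c_1\langle v_k,x_{k+1}-x_k\rangle\le0,$$
*where $v_k$ is the gradient of $f_+$ or $f_-$ at a point of $B(x_k,\varepsilon)$. Then $m_\varepsilon(x_N)>a/5$ for all $N\le c_1/(100a)$.*

*Proof* Write $x_k=(\xi_k,\eta_k)$, and put
$$h_k=\eta_k-\xi_k^2,\qquad\ell_k=\xi_{k+1}-\xi_k,\qquad p_k=\eta_{k+1}-\eta_k-2\xi_k\ell_k.$$
Since $f(x_k)\le4a$, we have $|1-\xi_k|\le2$ and $|h_k|\le4a$. If $v_k$ is taken at a point with first coordinate $\xi'$, then
$$\langle v_k,x_{k+1}-x_k\rangle=\pm p_k+\big(-2a(1-\xi')\pm2(\xi_k-\xi')\big)\ell_k.$$
The coefficient of $\ell_k$ has absolute value at most $5a$. Hence
$$|p_k|\le\frac{f(x_k)-f(x_{k+1})}{c_1}+\frac{\ell_k^2}2+\frac{25a^2}2.$$
Summing the identity $\ell_k^2=h_k-h_{k+1}+p_k$ now gives
$$\sum_{k<N}\ell_k^2\le\frac{24a}{c_1}+25a^2N.$$
For $N\le c_1/(100a)$, the Cauchy–Schwarz inequality yields $(\xi_N-\xi_0)^2<1/4$. Thus $-1\le\xi_N<1/2$.

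Let $g=(1,2\xi_N)$. Any gradient $v$ of $f_\pm$ at a point $(\xi',\eta')\in B(x_N,\varepsilon)$ satisfies
$$\langle v,g\rangle=-2a(1-\xi')\pm2(\xi_N-\xi')\le-a/2.$$
Since $\|g\|\le\sqrt5$, we obtain $m_\varepsilon(x_N)\ge a/(2\sqrt5)>a/5$. □

With $\varepsilon=0$, this covers classical BFGS with an Armijo line search at points of differentiability. It also covers the generalized Armijo condition of [7] for any finite set $W$ of such gradients. Indeed, the predicted slope along the direction $g$ is then $\max_{v\in W}\langle v,g\rangle$.

## 6 Conclusions

For semialgebraic functions of fixed dimension and bounded complexity, the worst-case number of line searches in Goldstein descent is a sum of two terms. Well-chosen metrics remove the term $R/\varepsilon$ at the cost of logarithmic factors. No metric removes the term $L/\delta$. In particular, under the hypotheses of Corollary 5.1, the identity is optimal in the worst case, up to a constant factor, whenever $\varepsilon/R\ge\delta/L$.

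Two questions remain open. The first is the correct power of the logarithm in Theorem 4.2. The second is whether BFGS, or another update using only observed subgradients, attains a comparable bound.
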